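# Finding Rows of High ℓ_p-Leverage: Passes versus Space for Lewis Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Cormode, Dickens and Woodruff find the rows of high $\ell_p$-leverage of an $n\times d$ matrix in one pass and $d^{O(p)}$ space. We study how far this exponent can be lowered for fixed $p>2$, when the input is an integer matrix and leverage is measured by Lewis weights. Up to logarithmic factors, we show that (1) returning all rows of weight at least $\tau\le 1/2$ in one pass takes $d^{p/2+1}/\tau$ bits, although at most $d/\tau$ rows qualify, and (2) for constant $\tau$ and a fixed number $r$ of passes, the optimal randomized space lies between $d^{p/(2r)-1/2}$ and $d^{p/(2r)+3}$ bits. The bounds in (2) also hold for approximating the Lewis basis. Finally, we show that one-pass $\ell_\infty$-regression with additive error $\varepsilon\|b\|_p$ needs $\Omega(\min\{n,2^{\Omega(d)}\})$ bits for every fixed $\varepsilon<1$. This refutes the polynomial space bound claimed for that problem in the same paper.

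## 1 Introduction

A tall matrix is often summarized by its most influential rows. In the Euclidean norm these are easy to collect from a stream. A leverage score can only fall as more rows arrive, so a row that looks unimportant can be discarded at once.

Cormode, Dickens and Woodruff [CDW18] extended this approach to the $p$-norms, where the scores are the row norms of a well-conditioned basis. A score computed on part of the data may now be too low. They compensate by lowering the threshold, and store $d^{O(p)}$ rows. For large $p$ this is far more than the number of rows being sought. We ask whether the overhead is necessary, and whether it disappears when the data can be read again.

The scores depend on the basis, so a lower bound must fix one. We use the Lewis basis, whose scores are the *Lewis weights*, the standard $\ell_p$ analogue of leverage scores [L78, CP15]. For these scores the exponential dependence on $p$ is necessary. Moreover, $r$ passes divide the exponent by $r$, up to an additive constant.

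**Summary of Results.** The norm $p>2$ and the number of passes $r$ are fixed, and inputs are integer matrices. All lower bounds apply to randomized algorithms with unrestricted computation.

**Section 3** shows that one pass needs $\tilde\Omega(d^{p/2+1}/\tau)$ bits to return the rows of weight at least $\tau\le1/2$. The algorithm of [CDW18] attains this with a suitable threshold. The main theorem states that $r$ passes need $\tilde\Omega(d^{p/(2r)-1/2})$ bits, even for $\tau=1/2$.

**Section 4** gives a randomized $r$-pass algorithm using $\tilde O(d^{p/(2r)+3})$ bits for constant $\tau$. In particular, $\lceil p/2\rceil$ passes and $\tilde O(d^4)$ bits suffice. For $r\ge2$ the two exponents differ by up to $7/2$, so together they are informative when $p$ is large relative to $r$.

**Section 5** treats the main application in [CDW18], one-pass $\ell_\infty$-regression with additive error $\varepsilon\|b\|_p$. Their Theorem 6.1 claims space $d^{O(p)}/\varepsilon^{O(1)}$. We show that on long streams the space must be exponential in $d$.

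**Comparison to Related Work.**

*Lower bounds.* Cohen and Peng [CP15] showed that adding rows increases a Lewis weight by a factor of at most $d^{p/2-1}$, which yields the one-pass upper bound. Li, Wang and Woodruff [LWW21] proved that sketching $x\mapsto\|Ax\|_p$ needs $\tilde\Omega(d^{p/2})$ bits. Their bound concerns the size of the final data structure, whereas our outputs have size polynomial in $d$ with an exponent independent of $p$. Sharan, Gopalan and Wieder [SGW18] gave multi-pass bounds for Euclidean leverage scores that are at most linear in $d$.

The closest result is that of Woodruff and Yasuda [WY22, Theorem 4.7], who showed that the Löwner–John ellipsoid, which is the case $p=\infty$, is hard to maintain in one pass. Our one-pass bound is a finite-$p$ counterpart. We know of no earlier streaming lower bound for Lewis weights that grows exponentially with $p$. The communication argument we use is standard pointer chasing [NW93, Y20]. The new ingredient is the nested geometric instance.

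*Algorithms.* Streaming algorithms for Lewis weights or their overestimates with $\tilde O(d^2)$ space use a number of passes that grows with $n$ [WY22, LSZZZ]. Our algorithm uses the convex formulations in [CP15, FLPS22], and its first pass is a variant of online Lewis weights [WY23]. Its alternation of sampling and solving follows Clarkson [C95]. The new step is a proof that each pass reduces the optimality gap by a polynomial factor.

## 2 Preliminaries and Notation

The input $A\in\mathbb Z^{n\times d}$ has rank $d$, rows $a_i$, and entries bounded by $H$. Put $s=p/2$ and $s'=s/(s-1)$. For $u\in\mathbb R^n_{\ge0}$ let $M(u)=\sum_i u_ia_ia_i^T$. The letter $C$ denotes constants depending only on $p$. Asymptotic notation may also depend on $r$, and a tilde hides powers of $\log(ndH)$.

**Definition 2.1 (Lewis weights [L78, CP15]).** The *Lewis matrix* $X_*$ is the unique positive definite minimizer of
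$$F(X)=\frac1s\sum_i(a_i^TXa_i)^s-\log\det X .$$
Write $y_i^*=a_i^TX_*a_i$ and $u_i^*=(y_i^*)^{s-1}$. The *Lewis weights* are $w_i=(y_i^*)^s$.

Optimality gives $M(u^*)=X_*^{-1}$. Hence $w_i=u_i^*y_i^*=(u_i^*)^{s'}\le1$ and $\sum_iw_i=d$. The weights are invariant under a change of coordinates. For a matrix of lower rank they are defined within its row span.

**Fact 1** (see [JLS22]). Hölder's inequality gives
$$x^TM(u)x\le\Big(\sum_iu_i^{s'}\Big)^{1/s'}\|Ax\|_p^2 .$$
If $M\succ0$ and $u_i\ge(a_i^TM^{-1}a_i)^{s-1}$ for all $i$, then Cauchy–Schwarz gives
$$\|Ax\|_p^p\le(x^TMx)^{s-1}\,x^TM(u)x .$$
In particular, $\|Ax\|_p^2\le x^TX_*^{-1}x\le d^{1-2/p}\|Ax\|_p^2$.

Thus the *Lewis basis* $U=AX_*^{1/2}$ is well-conditioned in the sense of [CDW18], and so are its rotations. Their score $\|e_i^TU\|_p^p$, averaged over the rotations, is $w_i$ times a factor depending only on $p$ and $d$.

Both of our main proofs use the following potential. Let $\varphi(\lambda)=\lambda-1-\log\lambda$. For $u\ge0$ and $M\succ0$ define
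$$\Phi(u,M)=\sum_i\Big(\frac{u_i^{s'}}{s'}+\frac{(y_i^*)^s}{s}-u_iy_i^*\Big)+\sum_{j=1}^d\varphi\big(\lambda_j(MX_*)\big),$$
and abbreviate $\Phi(u)=\Phi(u,M(u))$.

**Fact 2.** Every summand of $\Phi$ is nonnegative, so a small value of $\Phi$ forces $M^{-1}$ to be spectrally close to $X_*$. Young's inequality gives $\sum_iu_i^{s'}\le C(d+\Phi(u,M))$. When $M=M(u)$ the linear terms cancel, leaving
$$\Phi(u)=\frac1{s'}\Big(\sum_iu_i^{s'}-d\Big)-\log\det\big(M(u)X_*\big).\tag{1}$$
Since $d/s-\log\det X_*=F(X_*)\le F(I)$, we also have
$$\Phi(u)\le\frac1{s'}\Big(\sum_iu_i^{s'}-d\Big)+\frac1s\Big(\sum_i\|a_i\|_2^p-d\Big)-\log\det M(u).\tag{2}$$

### 2.1 Computation Model

An algorithm knows $n,d,H$ and reads the rows $r$ times in a fixed order. Its *space* is the number of bits carried from one row to the next. Computation is not charged. The output is produced from the final memory, and a randomized algorithm must succeed with probability at least $2/3$.

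## 3 Finding Rows of High Leverage

**High-Leverage Rows Problem.** Given $\tau\in(0,1/2]$, output a list of correct pairs $(i,a_i)$ that includes every $i$ with $w_i\ge\tau$.

**Lewis Basis Problem.** Output $X$ with $\frac23X_*\preceq X\preceq\frac32X_*$.

As in [CDW18], the list may contain additional rows of $A$.

**Theorem 3.1.** *Fix $p>2$. Every one-pass algorithm for High-Leverage Rows uses $\Omega\big(d^{p/2+1}/(\tau\log^{p/2}d)\big)$ bits, on inputs with $n,H\le\operatorname{poly}(d/\tau)$. A deterministic one-pass algorithm solves the problem while storing $O(d^{p/2}/\tau)$ rows.*

**Theorem 3.2.** *Fix $p>2$ and $r\ge1$, and let*
$$\kappa=\frac1{(1+2/p)^r-1}\ \ge\ \frac p{2r}-\frac12 .$$
*Every $r$-pass algorithm for High-Leverage Rows with $\tau=1/2$, or for Lewis Basis, uses $\Omega(d^\kappa/\log^{p/2}d)$ bits, on inputs with $n,H\le\operatorname{poly}(d)$.*

The hard instance is a tree of nested random subspaces, with $\mathbb R^d$ at the root and lines at the leaves. Each internal node points to one child and contributes an orthogonal basis for the complement of that child. The rows along the pointer path then form an orthogonal basis of $\mathbb R^d$.

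We give the rows of a $D$-dimensional node length $\sqrt D$. Suppose the dimension drops by a factor $K$ at each level, and normalize the path rows. A row belonging to a sibling of a path node then has squared length about $1/K$, and so contributes about $K^{-p/2}$ to $F$. Each node can therefore have about $K^{p/2}$ children, divided by the number of rows per child, without disturbing the Lewis basis. The leaf at the end of the path is heavy, and finding it requires following the pointers. Appendix A gives the proofs.

**Remark 3.3.** The basis used in [CDW18] comes from an ellipsoidal rounding of $\{x:\|Ax\|_p\le1\}$ [DDHKM09]. Theorem 3.2 remains true if $X_*$ is replaced, in both problems, by the matrix of the largest-volume ellipsoid in this body (Appendix A.4). Our lower bounds do not apply to an algorithm that may choose its own well-conditioned basis, such as one built from online Lewis weights [WY23].

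## 4 Trading Passes for Space

**Theorem 4.1.** *Fix $p>2$, $r\ge1$ and $\xi\in(0,1)$. With probability at least $2/3$, Algorithm 1 returns all rows with $w_i\ge\tau$ and a matrix $\hat X$ with $(1-\xi)X_*\preceq\hat X\preceq(1+\xi)X_*$. It makes $r$ passes and uses*
$$\tilde O\big(d^{3+(p-2)/(2r)}+d^{2+p/(2r)}/\tau\big)\ \text{bits}.$$

Let $\delta\in(0,1)$ be a small constant depending on $\xi$, and let $C_1,C_2$ be large constants depending on $p,r,\xi$. Set
$$G=\lceil C_1d\log(2nH)\rceil,\quad \eta=\frac1{nG},\quad K=64\Big(\frac G\delta\Big)^{1/r}\log(2G^3),\quad m=C_2K^{s-1}G+\frac{K^s}\tau .$$
Write $\ell(a,M)=\inf\{c>0:aa^T\preceq cM\}$, which is $a^TM^{-1}a$ when $M\succ0$. Zero rows are skipped.

> **Algorithm 1.** Start with $u=0$ and $M=0$. Repeat the following $r$ times.
>
> 1. **Sweep.** For each row $a_i$, take the least multiple $h\ge0$ of $\eta$ such that
> $$(u_i+h)^{1/(s-1)}\ge\ell(a_i,M+ha_ia_i^T).$$
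> Set $\bar u_i=u_i+h$ and add $ha_ia_i^T$ to $M$. Put the row in this pass's sample $S$ independently with probability $\pi_i=\min\{1,m\bar u_i^{s'}\}$.
> 2. **Solve.** With $c_i=K^{s-1}\bar u_i$, let $\hat X$ minimize
> $$\hat F(X)=\sum_{i\in S}\frac1{\pi_i}\int_0^{a_i^TXa_i}\min\{c_i,y^{s-1}\}\,dy-\log\det X .$$
> 3. **Reset.** Set $M=\hat X^{-1}$ and, implicitly, $u_i=\min\{c_i,(a_i^T\hat Xa_i)^{s-1}\}$.
>
> Output the last $\hat X$ and the last sample.

The analysis rests on the asymmetry of $\varphi$, which grows linearly at infinity but only logarithmically at zero. If the potential is $g$, the current estimate of $X_*$ can be too small by a factor $K$ in only $O(g/K)$ directions. The rows whose caps $c_i$ are too low therefore have total weight $O(g/K)$. Omitting them costs only a logarithmic factor more than their weight. Each pass thus divides the potential by about $K$, starting from $\tilde O(d)$. Appendix B gives the proof.

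## 5 Application: ℓ_∞-Regression

**Additive $\ell_\infty$-Regression Problem.** Given the rows of $[A,b]$, output $\hat x$ with
$$\|A\hat x-b\|_\infty\le\min_x\|Ax-b\|_\infty+\varepsilon\|b\|_p .$$

For $\varepsilon=1$ the answer $\hat x=0$ is always valid. Every smaller constant is hard.

**Theorem 5.1.** *There are absolute constants $c,c'>0$ with the following property. Let $p\in[1,\infty]$, $0<\varepsilon<1$, $(1-\varepsilon)^4d\ge c'$ and $n\ge2d$. Every one-pass algorithm for this problem uses $\Omega(\min\{n,2^{c(1-\varepsilon)^4d}\})$ bits. This holds even if all entries are integers bounded by $d$ and $b$ has one nonzero entry.*

Consequently Theorem 6.1 of [CDW18] is false as stated. Its proof bounds the optimal solution, written in a well-conditioned basis, by $\operatorname{poly}(d)\|b\|_p$, by comparison with $x=0$. That comparison controls only $\|Ax\|_\infty$. For example, if $A$ is the all-ones column and $b=e_1$, the optimum is $x=1/2$ and $\|Ax\|_p=n^{1/p}/2$.

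The proof in Appendix C reduces from Indexing, as does the lower bound of [CDW18] for $p=\infty$. Using a single nonzero target makes all norms of $b$ equal.

# Supplementary Material

## A Proofs for Section 3

### A.1 The instance

Let $d$ be large and let $\beta\in(0,1)$ be a small constant depending on $p$ and $r$. Set $\Lambda_0=C\log d$ with $C$ sufficiently large, and put
$$\Lambda=(r+1)\Lambda_0,\qquad N=\lfloor\beta d^\kappa/(2\Lambda)^s\rfloor .$$
Bernoulli's inequality gives $\kappa\le s/r$, so $N^r\le d^s$. The lower bound on $\kappa$ in Theorem 3.2 follows from $1/(e^x-1)\ge1/x-1/2$ at $x=2r/p$.

Define $d_r=1$ and $d_{t-1}=\lceil\Lambda d_t(Nd_t/\beta)^{1/s}\rceil$. With $Q=2\Lambda(N/\beta)^{1/s}$ we have $d_{t-1}\le Qd_t^{1+1/s}$, and hence $d_0\le Q^{s/\kappa}\le d$. Increase $d_0$ to $d$. Then
$$Nd_t\,(\Lambda d_t/d_{t-1})^s\le\beta\qquad(1\le t\le r).\tag{3}$$

Take the complete $N$-ary tree of depth $r$. A node $v$ of depth $t$ receives a subspace $V_v$ of dimension $d_t$, starting with $\mathbb R^d$ at the root. For each child $vi$, independently draw a uniformly random orthonormal basis of $V_v$. Its first $d_{t+1}$ vectors span $V_{vi}$, and the remaining vectors form a set $B_{v,i}$. At a leaf $v$, let $g_v$ be the unit vector drawn to span $V_v$. The *vectors of $v$* are the members of all the sets $B_{v,i}$, or $g_v$ if $v$ is a leaf. Let $P_v$ be the orthogonal projection onto $V_v$.

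**Lemma A.1.** *The bases can be chosen so that the following holds. Suppose $v,v'$ have depths $t,l$ and their lowest common ancestor has depth $j<\min\{t,l\}$. Then every vector $g$ of $v$ satisfies $\|P_{v'}g\|_2^2\le\Lambda_0d_l/d_j$.*

*Proof.* Condition on the subspace of the common ancestor. Then $g$ is uniform on its unit sphere and independent of $V_{v'}$. The squared inner product of $g$ with a fixed unit vector exceeds $\Lambda_0/d_j$ with probability at most $2e^{-\Lambda_0/2}$. Apply this to an orthonormal basis of $V_{v'}$. There are $O(N^{2r}d^2)=O(d^{p+2})$ events in total, so a union bound applies. ∎

Fix such bases and an integer $k\ge1$. An instance is specified by a pointer $i(v)\in[N]$ at each internal node and a scale $\rho_v\in\{1,2\}$ at each leaf. Its *ideal rows* are as follows.

- An internal node $v$ of depth $t$ contributes $\sqrt{d_t}\,g$ for each $g\in B_{v,i(v)}$.
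- A leaf $v$ contributes $k$ copies of $\rho_vk^{-1/p}g_v$.

The number of rows $n$ is polynomial in $d$ and $k$, and $n\ge\max\{d,k\}$. To obtain $A$, multiply the ideal rows by $\Gamma=n^4$ and move each entry by at most $2$ to an integer. This leaves us free to prescribe the parity of every entry.

Let $v_0,\dots,v_r$ be the path obtained by following the pointers from the root. Let $T$ be the symmetric map that scales $V_{v_t}\cap V_{v_{t+1}}^\perp$ by $d_t^{-1/2}$ for $t<r$, and scales $V_{v_r}$ by $1/\rho_{v_r}$.

**Lemma A.2.** *If $\beta$ is small enough and $d$ is large enough, then $0.9\,T^2\preceq\Gamma^2X_*\preceq1.1\,T^2$, and each row of $v_r$ has Lewis weight at least $1/(2k)$.*

*Proof.* Consider a node $v$ of depth $t$ off the path, whose last ancestor on the path is $v_j$. Its vectors $g$ lie in $V_{v_j}$. By Lemma A.1 for $l>j$, and trivially for $l=j$,
$$\|T\sqrt{d_t}\,g\|_2^2\le d_t\sum_{l=j}^r\frac{\|P_{v_l}g\|_2^2}{d_l}\le\frac{\Lambda d_t}{d_j}.$$
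There are at most $N^{t-j}$ such nodes. Summing over the ideal rows $a$ off the path and using (3),
$$\sum_a\|Ta\|_2^p\le2^p\sum_{j<t}N^{t-j}d_t\Big(\frac{\Lambda d_t}{d_j}\Big)^s\le2^p\sum_{j<t}\prod_{l=j+1}^tNd_l\Big(\frac{\Lambda d_l}{d_{l-1}}\Big)^s\le2^pr^2\beta .\tag{4}$$

Change coordinates by applying $T/\Gamma$ to every row of $A$. Set $u_i=1$ on the rows of $v_0,\dots,v_{r-1}$, set $u_i=k^{-1/s'}$ on the rows of $v_r$, and set $u_i=0$ elsewhere. Then $\sum_iu_i^{s'}=d$.

Without rounding, $M(u)=I$ and the path rows contribute exactly $d$ to $\sum_i\|a_i\|_2^p$. All rows then have norm at most $1$. Since $\|T\|\le1$, rounding moves each row by at most $2\sqrt d/\Gamma$. It therefore changes $M(u)$, $\log\det M(u)$ and $\sum_i\|a_i\|_2^p$ by $O(nd^{3/2}/\Gamma)=o(1)$. In particular, $A$ has rank $d$.

Now (2) and (4) give $\Phi(u)\le2^pr^2\beta+o(1)$. By Fact 2, we can make the Lewis matrix in the new coordinates as close to $I$ as we wish. Each row of $v_r$ has norm $(1+o(1))k^{-1/p}$ in these coordinates. Both claims follow. ∎

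### A.2 Proof of Theorem 3.2

Take $k=1$ and round to the nearest integer. Choose independently and uniformly
$$i_1\in[N],\qquad f_1,\dots,f_{r-1}:[N]\to[N],\qquad f_r:[N]\to\{1,2\}.$$
The root points to $i_1$. A node $(j_1,\dots,j_t)$ points to $f_t(j_t)$ if $1\le t<r$, and has scale $f_r(j_r)$ if $t=r$. Put $i_{t+1}=f_t(i_t)$. Then $v_r=(i_1,\dots,i_r)$, and its scale is $i_{r+1}$.

Stream the levels in the order $r,r-1,\dots,0$, with the rows of each node in fixed positions. Level $t\ge1$ depends only on $f_t$, and level $0$ only on $i_1$.

A correct output, together with $i_1,\dots,i_r$, determines $i_{r+1}$. For High-Leverage Rows, Lemma A.2 puts the row of $v_r$ in the list, and its length reveals the scale. For Lewis Basis, the number $\Gamma^2g_{v_r}^TXg_{v_r}$ is at least $0.6$ for scale $1$ and below $0.42$ for scale $2$.

By averaging, fix the coins of an algorithm with space $L$ so that it succeeds with probability at least $2/3$ on this distribution. Let $Z_t$ consist of $i_1,\dots,i_t$ and the memory states after each level in the first $t$ passes. Fixing $Z_t$ imposes a separate condition on each of $i_1,f_1,\dots,f_r$, so these inputs remain independent given $Z_t$. Let $\Delta_t$ be the expected total variation distance of $i_{t+1}$ from uniform, given $Z_t$. Then $\Delta_0=0$.

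For $1\le t\le r$, let $Y$ consist of $Z_{t-1}$ and the states after levels $r,\dots,t$ in pass $t$. Passing from $Z_{t-1}$ to $Y$ constrains only $f_t,\dots,f_r$, so it leaves the law of $i_t$ unchanged. Passing from $Y$ to $Z_t$ constrains only the inputs of levels $0,\dots,t-1$, so it leaves the law of $f_t$ unchanged. Let $e_i(Y)\in[0,1]$ be the distance of $f_t(i)$ from uniform, given $Y$. Then
$$\Delta_t=\mathbb E\sum_i\Pr[i_t=i\mid Z_{t-1}]\,e_i(Y)\le\Delta_{t-1}+\frac1N\sum_i\mathbb E\,e_i(Y).$$
The values $f_t(i)$ are independent, so
$$\sum_iI(f_t(i);Y)\le I(f_t;Y)\le r(r+1)L+r\log_2N .$$
Pinsker's and Jensen's inequalities now give $\Delta_r=O(\sqrt{(L+\log N)/N})$.

On the other hand, $Z_r$ predicts the two-valued variable $i_{r+1}$ with probability at least $2/3$, so $\Delta_r\ge1/6$. Hence $L=\Omega(N)$. ∎

### A.3 Proof of Theorem 3.1

*Lower bound.* Take $r=1$, so that $\kappa=p/2$. Let $k=\lfloor1/(2\tau)\rfloor$ and set all scales to $1$. Encode an independent uniform string $z_i\in\{0,1\}^{kd}$ in the parities of the rows of leaf $i$. Stream the leaves, followed by the root with a uniform pointer $i_1$.

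By Lemma A.2, all $k$ rows of leaf $i_1$ have weight at least $\tau$. A correct output therefore reveals $z_{i_1}$. Fix the coins as before, and let $Y$ be the memory state after the leaves. Fano's inequality, averaged over $i_1$, shows that the space is at least
$$\sum_iI(z_i;Y)\ge N\big(\tfrac23kd-1\big).$$

*Upper bound.* We combine Algorithm 1 of [CDW18] with the growth bound of [CP15], whose short proof we include. If $B$ is a submatrix containing row $i$, Fact 1 gives
$$w_i(A)\le\sup_{x\ne0}\frac{|a_i^Tx|^p}{\|Ax\|_p^p}\le\sup_{Bx\ne0}\frac{|a_i^Tx|^p}{\|Bx\|_p^p}\le d^{p/2-1}w_i(B).$$
Whenever the buffer $B$ reaches $\lceil2d^{p/2}/\tau\rceil$ rows, delete those with $w_i(B)<\tau d^{1-p/2}$. No row with $w_i(A)\ge\tau$ is deleted, and at most $d^{p/2}/\tau$ rows remain. ∎

### A.4 Proof of Remark 3.3

Let $\{X_J^{1/2}z:\|z\|_2\le1\}$ be the largest-volume ellipsoid in $\{x:\|Ax\|_p\le1\}$. By Fact 1, the ellipsoid of $X_*$ also lies in this body, so $\det X_J\ge\det X_*$.

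Take $k=1$ and $u$ as in Lemma A.2. Every row satisfies $a_i^TX_Ja_i\le1$, so $\operatorname{tr}(M(u)X_J)\le d$. By (1),
$$\sum_j\varphi\big(\lambda_j(M(u)X_J)\big)\le-\log\det(M(u)X_*)=\Phi(u).$$
Thus Lemma A.2 holds for $X_J$ and the scores $(a_i^TX_Ja_i)^{p/2}$, and the proof in A.2 applies unchanged. ∎

## B Proofs for Section 4

Let $(\bar u,\bar M)$ be the pair at the end of a sweep. Since $M$ only grows during a sweep,
$$\bar u_i^{1/(s-1)}\ge a_i^T\bar M^{-1}a_i\quad\text{for all }i.\tag{5}$$
We also maintain
$$\bar M\preceq2M(\bar u),\qquad g:=\Phi(\bar u,\bar M)\le G.\tag{6}$$
By Fact 2, this implies $\sum_i\bar u_i^{s'}\le CG$.

**Lemma B.1 (Sweeping).** *The first sweep establishes (6). A later sweep that starts with all $u_i\le2$ increases $\Phi$ by at most $C/G$, and preserves the inequality $M\preceq2M(u)$.*

*Proof.* The choice $h=1$ always passes the test, so $h\le1$. The derivative of $\Phi$ with respect to $h$ is
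$$(u_i+h)^{1/(s-1)}-a_i^T(M+ha_ia_i^T)^{-1}a_i .$$
This increases with $h$. It is negative until the last step of length $\eta$, and at most $3^{1/(s-1)}$ during that step. The total increase is therefore at most $Cn\eta=C/G$. The same positive semidefinite matrices are added to $M$ and $M(u)$, which preserves $M\preceq2M(u)$.

In the first sweep $M=M(u)$ throughout. Following [WY22], we use the pseudodeterminant $\operatorname{pdet}$, the product of the nonzero eigenvalues. Track the quantity $\sum_iu_i^{s'}/s'-\log\operatorname{pdet}M$, which starts at $0$.

A row in the range of $M$ increases this quantity by at most $C\eta$, as above. A row outside the range gets $h=1$ and multiplies $\operatorname{pdet}M$ by its squared distance from that range. There are $d$ such rows. The product of these factors is the square of their determinant, a positive integer. So the tracked quantity ends at most $d/s'+C$.

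Finally, $u_i^*\le1$ and Hadamard's inequality give $-\log\det X_*\le d\log(nH^2)$. By (1), $g\le d\log(nH^2)+C\le G$. ∎

Let $u^\circ$ minimize $\Phi(v)$ over the box $0\le v_i\le c_i$.

**Lemma B.2 (Progress).** *Under (5) and (6),*
$$\Phi(u^\circ)\le\frac{8g}K\log(2G^3)+\frac CG .$$

*Proof.* Use coordinates in which $X_*=I$. Define
$$B=\{i:u_i^*>c_i\},\qquad P=\sum_{i\in B}u_i^*a_ia_i^T\preceq I,\qquad W=\operatorname{tr}P .$$
For $i\in B$, inequality (5) gives $a_i^T\bar M^{-1}a_i\le y_i^*/K$. Hence $\operatorname{tr}(P\bar M^{-1})\le W/K$.

Let $\nu$ be the number of eigenvalues of $\bar M$ above $K/2$. Since $K\ge16$ and $\varphi(\lambda)\ge\lambda/2$ for $\lambda\ge8$, we have $\nu\le4g/K$. In an eigenbasis of $\bar M$, the diagonal entries of $P$ lie in $[0,1]$ and sum to $W$. Therefore $\operatorname{tr}(P\bar M^{-1})\ge(2/K)(W-\nu)$. Combining the two estimates,
$$W\le2\nu\le8g/K .$$

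Put $\theta=G^{-2}$ and $v=(1-\theta)u^*\mathbf 1_{B^c}+\theta\bar u$. This vector lies in the box. By convexity, $\sum_iv_i^{s'}\le d+C/G$.

Fact 1, (5) and (6) give $\|x\|_2^2\le d\|Ax\|_p^2\le2d\,x^TM(\bar u)x$. With $\zeta=1/(2G^3)$, it follows that
$$M(v)\succeq(1-\theta)(I-P)+\zeta I\succeq(1-\theta)(I-P+\zeta P).$$
Concavity gives $\log(1-x+\zeta x)\ge x\log\zeta$ on $[0,1]$. Thus
$$-\log\det M(v)\le2d\theta+W\log(2G^3).$$
Substituting into (1) proves the lemma. ∎

**Lemma B.3 (Sampling).** *Assume (5) and (6), and let $\epsilon>0$ be a sufficiently small constant. If $C_2$ is large enough, then with probability at least $1-1/(6r)$ the minimizer $\hat X$ exists and the reset pair $(\hat u,\hat M)$ satisfies*
$$\Phi(\hat u,\hat M)\le2\Phi(u^\circ)+C\epsilon^2,\qquad\hat M\preceq2M(\hat u),\qquad\hat u_i\le2 .$$

*Proof.* Use coordinates in which $M(u^\circ)=I$, and write $y_i=\|a_i\|_2^2$. The optimality conditions for (1) on the box give
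$$u_i^\circ=\min\{c_i,y_i^{s-1}\}>0 .$$
Hence $(u_i^\circ)^{s'}\le u_i^\circ y_i\le1$ and $\sum_iu_i^\circ y_i=d$.

*The sampled gradient is small.* If $u_i^\circ=c_i$, then $\bar u_iy_i\le u_i^\circ y_i$. Otherwise Young's inequality gives $\bar u_iy_i\le\bar u_i^{s'}+y_i^s=\bar u_i^{s'}+u_i^\circ y_i$. So $\operatorname{tr}\bar M\le2\sum_i\bar u_iy_i\le CG$.

The matrix $R=\nabla\hat F(I)=\sum_{i\in S}u_i^\circ a_ia_i^T/\pi_i-I$ has mean zero. Rows with $\pi_i=1$ contribute no variance. Using $u_i^\circ\le K^{s-1}\bar u_i$, then (5), then Cauchy–Schwarz,
$$\mathbb E\|R\|_F^2\le\sum_i\frac{(u_i^\circ y_i)^2}{m\bar u_i^{s'}}\le\frac{K^{s-1}}m\sum_i\frac{u_i^\circ y_i^2}{a_i^T\bar M^{-1}a_i}\le\frac{K^{s-1}}m\sum_iu_i^\circ\,a_i^T\bar Ma_i=\frac{K^{s-1}}m\operatorname{tr}\bar M .$$
This is at most $C/C_2$. By Markov's inequality, $\|R\|_F<\epsilon/4$ with the stated probability.

*The minimizer is close to $I$.* The sampled sum in $\hat F$ is convex. So for symmetric $D$ with $\|D\|_F=\epsilon\le1/2$,
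$$\hat F(I+D)-\hat F(I)\ge\langle R,D\rangle+\operatorname{tr}D-\log\det(I+D)\ge-\epsilon\|R\|_F+\epsilon^2/4>0 .$$
By strict convexity, $\hat X=I+D$ for some $D$ with $\|D\|_F\le\epsilon$. Then $\hat M=I+E$ with $\|E\|_F\le2\epsilon$.

Write $\hat u_i=u_i^\circ(1+e_i)$. The reset rule gives $|e_i|\le C|a_i^TDa_i|/y_i\le C\epsilon$. For small $\epsilon$ this proves the last two claims. It also gives
$$\sum_i(u_i^\circ)^{s'}e_i^2\le C\sum_iu_i^\circ\frac{(a_i^TDa_i)^2}{y_i}\le C\sum_iu_i^\circ\,a_i^TD^2a_i\le C\epsilon^2 .$$

*The potential stays small.* The reflected pair $(2u^\circ-\hat u,\,I-E)$ lies in the domain of $\Phi$, so its potential is nonnegative. The linear terms of $\Phi$ cancel in a second difference, leaving
$$\Phi(\hat u,I+E)+\Phi(2u^\circ-\hat u,I-E)-2\Phi(u^\circ)\le C\sum_i(u_i^\circ)^{s'}e_i^2-\log\det(I-E^2)\le C\epsilon^2 .$$
This proves the first claim. ∎

### Proof of Theorem 4.1

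*Convergence.* Put $\gamma_t=G(\delta/G)^{(t-1)/r}$, so that $\gamma_1=G$ and $\gamma_{r+1}=\delta$. We show by induction that after sweep $t$, condition (6) holds with $g\le\gamma_t$. Lemma B.1 gives the case $t=1$.

Suppose the event of Lemma B.3 occurs in pass $t$. By Lemmas B.1–B.3, the potential after the reset, and after the next sweep if there is one, is at most
$$\frac{16\gamma_t}K\log(2G^3)+\frac CG+C\epsilon^2\le\frac{\gamma_{t+1}}4+\frac\delta2\le\gamma_{t+1}.$$
Here $C_1$ is taken large and $\epsilon$ small. The same lemmas preserve the matrix inequality in (6).

After the last reset the potential is at most $\delta$. For small enough $\delta$, Fact 2 gives the required approximation of $X_*$.

*Heavy rows.* After the last sweep, $g\le\gamma_r\le K/2$. Hence $\lambda_{\max}(\bar MX_*)\le\max\{8,2g\}\le K$. By (5),
$$w_i\le(Ka_i^T\bar M^{-1}a_i)^s\le K^s\bar u_i^{s'} .$$
Since $m\ge K^s/\tau$, every row with $w_i\ge\tau$ has $\pi_i=1$ and lies in the last sample.

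*Space.* Each sample has expected size at most $CmG$. Abort if a sample exceeds $6r$ times this bound or if $\hat X$ does not exist. By Markov's inequality and Lemma B.3, the total failure probability is at most $1/3$.

The vectors $u$ and $\bar u$ are never stored. In pass $t$ the algorithm replays sweeps $1,\dots,t-1$ alongside sweep $t$, which recovers $u_i$ when row $i$ arrives. Each running matrix equals its starting value plus $\eta$ times an integer matrix with entries at most $nH^2/\eta$. Only that integer matrix is stored.

The samples of all passes are kept. Each sampled row is stored with its index and its integer increments $h/\eta$ from the sweeps so far. These data determine every $\hat X$, and hence every starting value, exactly. The total is $\tilde O(mGd+d^2)$ bits. Substituting $G=\tilde O(d)$ and $K=\tilde O(d^{1/r})$ gives the stated bound. ∎

## C Proofs for Section 5

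**Proof of Theorem 5.1.** Let $D=\lfloor d/2\rfloor$. If $d$ is odd, give the last variable its own unit row with target $0$, and ignore it from now on. Put
$$\alpha=1-\varepsilon,\qquad h=\lfloor\alpha D/10\rfloor,\qquad\mu=\frac{\alpha h}{2D}.$$
For $c'$ large, $h\ge\alpha D/20$ and $\mu\ge\alpha^2/40$. Let $N=\min\{n-d,\lfloor e^{\mu^2D/4}\rfloor\}$. By Hoeffding's inequality and a union bound, there are $g_1,\dots,g_N\in\{\pm1\}^D$ with $|\langle g_i,g_j\rangle|\le\mu D$ for $i\ne j$.

In Indexing, Alice holds $z\in\{1,2\}^N$ and sends one message to Bob, who holds $i$ and must output $z_i$. Success with probability $2/3$ requires $\Omega(N)$ bits [KNR99].

Split the variables as $x=(x^{(1)},x^{(2)})\in\mathbb R^D\times\mathbb R^D$. For each $j$, Alice inserts the row $\langle g_j,x^{(z_j)}\rangle$ with target $0$. She then sends the memory state to Bob. Writing $t_a=g_{i,1}x_1^{(a)}$, Bob inserts

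- the rows $D(g_{i,l}x_l^{(a)}-t_a)$ with target $0$, for $a=1,2$ and $2\le l\le D$;
- the row $h(t_1+t_2)$ with target $h$.

He pads with zero rows to length $n$. The matrix has full column rank, and $\|b\|_p=h$ for every $p$.

Setting block $z_i$ to zero and the other block to $g_i$ satisfies Bob's rows exactly and has cost at most $\mu D$. A correct output therefore has cost at most
$$\mu D+\varepsilon h=(1-\alpha/2)h .$$
For such an output, the row with target $h$ forces $t_1+t_2\ge\alpha/2$. Bob's other rows give $|\langle g_i,x^{(z_i)}\rangle-Dt_{z_i}|\le h$, and Alice's $i$th row gives $|\langle g_i,x^{(z_i)}\rangle|\le h$. Hence
$$|t_{z_i}|\le2h/D\le\alpha/5,$$
while the other of $t_1,t_2$ is at least $3\alpha/10$. Bob recovers $z_i$ as the index of the smaller one. The algorithm therefore uses $\Omega(N)$ bits. ∎
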